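\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The quarter--circle law for the Dirichlet Markov Ensemble
  by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

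\begin{abstract}
  Let $\bM$ be drawn uniformly from the polytope of $n\times n$ Markov
  matrices. Chafa\"\i\ deduced from the Marchenko--Pastur theorem that the
  empirical distribution of the singular values of $\sqrt{n}\,\bM$ converges
  almost surely to the quarter--circle law. We give a short direct proof,
  which uses no result from random matrix theory, no law of large numbers and
  no concentration inequality. It rests on a single integration by parts,
  obtained by shrinking a simplex towards a vertex. The test function is
  chosen so that every error term is bounded deterministically on the whole
  polytope. The limit and the almost sure convergence then come out of the
  same computation.
\end{abstract}

{\footnotesize \textbf{AMS 2020 Mathematical Subject Classification:} 60B20;
  15B51; 60F15.}

\section{Introduction}
\label{se:intro}

A Markov chain on $n$ states is specified by $n$ probability vectors, the rows
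of its transition matrix. Having no information about the chain, one may
choose these vectors uniformly and independently, and ask what the resulting
matrix looks like for large $n$. This model is the \emph{Dirichlet Markov
  Ensemble} of Chafa\"\i\ \cite{chafai}, whose main theorem describes its
singular values. The purpose of this note is to prove that theorem from
scratch, with calculus and matrix multiplication.

\subsubsection*{Singular values of uniform Markov matrices}

Throughout, $n\geq2$. We write
$$
\Lambda_n=\{p\in[0,1]^n:p_1+\cdots+p_n=1\}
$$
for the simplex, and $\cM_n=(\Lambda_n)^n$ for the polytope of matrices with
rows in $\Lambda_n$. Its \emph{uniform distribution} $\cU(\cM_n)$ is the
normalized $n(n-1)$--dimensional volume. If $s_1(\bA),\ldots,s_n(\bA)$ are the
singular values of an $n\times n$ matrix $\bA$, we set
$$
\nu_\bA=\frac1n\sum_{k=1}^n\delta_{s_k(\bA)}.
$$
The \emph{quarter--circle distribution} $\cQ_1$ has density
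$\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Its image under $x\mapsto x^2$ is the
\emph{Marchenko--Pastur distribution} $\cP_1$, with density
$(2\pi x)^{-1}\sqrt{x(4-x)}$ on $(0,4]$. The following statement is
\cite[th.~1.5]{chafai}.

\begin{thm}[Quarter--circle law]\label{th:main}
  Let $(X_{i,j})_{i,j\geq1}$ be independent exponential random variables of
  mean $1$, and define $\bM=\bM^{(n)}$ by
  $$
  \bM_{i,j}=\frac{X_{i,j}}{X_{i,1}+\cdots+X_{i,n}},\qquad 1\leq i,j\leq n.
  $$
  Then $\bM\sim\cU(\cM_n)$, and almost surely $\nu_{\sqrt n\,\bM}$ converges
  weakly to $\cQ_1$ as $n\to\infty$. Equivalently, almost surely the empirical
  distribution of the eigenvalues of $n\bM\bM^\top$ converges weakly to
  $\cP_1$.
\end{thm}

We test $\nu_{\sqrt n\,\bM}$ against the functions
$h_t(x)=(1+t^2x^2)^{-1}$, $t>0$. The integral of $h_t$ under $\cQ_1$ is the
positive root of $1-g-t^2g^2=0$, and the whole work is to show that
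$\nu_{\sqrt n\,\bM}$ nearly solves the same equation.

\begin{thm}[Approximate quadratic equation]\label{th:quad}
  For every $t>0$ there is a finite constant $C_t$ such that, for every
  $n\geq2$ and $\bM\sim\cU(\cM_n)$, the random variable
  $g=\int h_t\,d\nu_{\sqrt n\,\bM}$ satisfies
  $$
  \dE\big[(1-g-t^2g^2)^4\big]\leq\frac{C_t}{n^2}.
  $$
\end{thm}

The bound is summable in $n$. The convergence in theorem \ref{th:main}
therefore holds for every coupling of the laws $\cU(\cM_n)$, and not only for
the one given by the array $(X_{i,j})$.

Section \ref{se:uniform} establishes the two properties of $\cU(\cM_n)$ that
we need, and section \ref{se:proofs} proves both theorems. Nothing cited in
the rest of this introduction is used in the proofs.

\subsubsection*{Earlier proofs}

The proof in \cite{chafai}, which adapts an argument of Aubrun \cite{aubrun},
is a reduction to matrices with i.i.d.\ entries. A uniform law of large
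numbers controls all the row sums, the Courant--Fischer formulas compare the
singular values before and after normalization, and the Marchenko--Pastur
theorem \cite{mp} for non--centered entries is quoted to conclude. Bordenave,
Caputo and Chafa\"\i\ \cite[th.~1.1]{bcc} extend this reduction to
non--negative entries of finite positive variance. They also prove the
circular law for the eigenvalues, which was conjectured in \cite{chafai} and
is not considered here.

The reduction is brief because the difficulty lies in the quoted theorem. The
shortest proof of that theorem known to us is due to Yaskov \cite{yaskov}; see
also \cite{bai-zhou,pajor-pastur}. It combines a martingale concentration
argument for the Stieltjes transform, the removal of one vector by the
Sherman--Morrison formula, a rank one perturbation bound, and a law of large
numbers for quadratic forms. One may also apply it to the centered rows of
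$\bM$. This avoids the reduction, but the law of large numbers for quadratic
forms must then be checked for dependent coordinates, and the mean must be
restored by a rank inequality.

None of these steps appears below. We do not center $\bM$, remove a row, or
compare its singular values with those of another matrix, and we do not treat
the mean and the fluctuations of $g$ separately. There is no exceptional event
to control. The price is generality: our argument is tailored to
$\cU(\cM_n)$, while \cite{bcc,yaskov} cover wide classes of laws.

\subsubsection*{Integration by parts}

The tools have well known ancestors. Deriving an equation for the resolvent by
integration by parts is the method of Khorunzhy, Khoruzhenko and Pastur
\cite{kkp}, surveyed in \cite{pastur}. For independent non--Gaussian entries
it takes the form of a cumulant expansion with a remainder. Bounding a moment
of the error by testing the equation against a power of that error is the
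recursive moment estimate of \cite{he-knowles,lee-schnelli,hkr}. Our lemma
\ref{le:ibp} is a form of the Stein identity for the Beta and Dirichlet
distributions \cite{goldstein-reinert,dobler,grr}. The passage from a fourth
moment to almost sure convergence is that of Cantelli's strong law.

What we add is the use of this exact identity on $\cM_n$ with the corrected
test function \eqref{eq:F}. The correction does the job of one further step of
a cumulant expansion. It leaves remainders of the form
$\sum_{i,j}\bM_{i,j}\,O(1)$, and these are $O(n)$ simply because $\bM$ is
Markov.

\section{The uniform distribution on Markov matrices}
\label{se:uniform}

The entries of the first $n-1$ columns are affine coordinates on $\cM_n$, and
in these coordinates $\cU(\cM_n)$ is a normalized Lebesgue measure. Thus
$\bM\sim\cU(\cM_n)$ exactly when the rows of $\bM$ are independent and uniform
on $\Lambda_n$.

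\subsubsection*{Exponential representation}

Write $x\in(0,\infty)^n$ as $x=rp$ with $r>0$ and $p\in\Lambda_n$. Then
$$
e^{-(x_1+\cdots+x_n)}\,dx_1\cdots dx_n
=r^{n-1}e^{-r}\,dr\,dp_1\cdots dp_{n-1}.
$$
The density on the right does not depend on $p$. This classical computation
shows that the independent rows of the matrix of theorem \ref{th:main} are
uniform on $\Lambda_n$, so that $\bM\sim\cU(\cM_n)$. The variables $X_{i,j}$
play no further role.

\subsubsection*{Shrinking a row towards a vertex}

Let $e_1,\ldots,e_n$ be the canonical basis of $\dR^n$ and fix
$1\leq i,j\leq n$. Let $T_\eps$ be the map that replaces the $i^\text{th}$ row
$p$ of a matrix by $(1-\eps)p+\eps e_j$, that is,
$$
T_\eps\bM=\bM+\eps\,e_i(e_j^\top-e_i^\top\bM).
$$
For a smooth function $f$ of the matrix, we set
$$
\partial_{i,j}f(\bM)=\frac{d}{d\eps}f(T_\eps\bM)\Big|_{\eps=0}.
$$

\begin{lem}[Integration by parts]\label{le:ibp}
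  If $\bM\sim\cU(\cM_n)$ and $f:\dR^{n\times n}\to\dR$ is smooth, then
  $$
  \dE\big[\bM_{i,j}(nf-\partial_{i,j}f)-f\big]=0,
  $$
  the functions being evaluated at $\bM$.
\end{lem}

\begin{proof}
  For $0\leq\eps<1$, the map $T_\eps$ is a bijection from $\cM_n$ onto
  $\{\bM\in\cM_n:\bM_{i,j}\geq\eps\}$. It acts on one simplex of dimension
  $n-1$ as a homothety of ratio $1-\eps$, and so multiplies volumes by
  $(1-\eps)^{n-1}$. Since $(T_\eps\bM)_{i,j}-\eps=(1-\eps)\bM_{i,j}$, a change
  of variables gives
  $$
  \dE\big[(\bM_{i,j}-\eps)_+\,f(\bM)\big]
  =(1-\eps)^n\,\dE\big[\bM_{i,j}\,f(T_\eps\bM)\big].
  $$
  Take right derivatives at $\eps=0$, by dominated convergence. As
  $\bM_{i,j}>0$ almost surely, we get
  $-\dE[f]=-n\,\dE[\bM_{i,j}f]+\dE[\bM_{i,j}\,\partial_{i,j}f]$.
\end{proof}

\section{Proofs of theorems \ref{th:main} and \ref{th:quad}}
\label{se:proofs}

Fix $t>0$. For $\bM\in\cM_n$, put $\tau=t\sqrt n$ and
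$$
\bA=\tau\bM,\qquad
\bR=(\bI+\bA\bA^\top)^{-1},\qquad
\bG=(\bI+\bA^\top\bA)^{-1},\qquad
\bV=\bR\bA=\bA\bG.
$$
The singular value decomposition of $\bA$ shows that $\bR,\bG,\bV$ have
operator norm at most $1$, and that
$$
\bV\bA^\top=\bI-\bR,\qquad \bV^\top\bA=\bI-\bG,\qquad \Tr\bR=\Tr\bG=ng,
$$
where $g=\int h_t\,d\nu_{\sqrt n\,\bM}\in(0,1]$. We also set
$$
W_{i,j}=\bR_{i,i}\bG_{j,j}-\bV_{i,j}^2
\qquad\text{and}\qquad
Z=\sqrt n\,(1-g-t^2g^2).
$$
All these quantities are smooth functions of $\bM$. Every $O(\cdot)$ below is
a deterministic bound, valid for all $n,i,j$ and all $\bM\in\cM_n$, with a
constant depending only on $t$.

\begin{lem}[Derivatives]\label{le:der}
  We have
  $$
  \partial_{i,j}\bV_{i,j}=\tau W_{i,j}+O(1),\qquad
  \partial_{i,j}W_{i,j}=O(\tau),\qquad
  \partial_{i,j}Z=O(1).
  $$
\end{lem}

\begin{proof}
  Write $\partial=\partial_{i,j}$. The matrix
  $\bB=\partial\bA=e_i(\tau e_j^\top-e_i^\top\bA)$ has rank at most $1$, and
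  norm at most $2\tau$ because the rows of $\bM$ have Euclidean norm at most
  $1$. Differentiating the two inverses and then the product $\bV=\bR\bA$, we
  find
  \begin{align*}
    \partial\bR&=-\bR\bB\bV^\top-\bV\bB^\top\bR,\\
    \partial\bG&=-\bV^\top\bB\bG-\bG\bB^\top\bV,\\
    \partial\bV&=\bR\bB\bG-\bV\bB^\top\bV.
  \end{align*}
  Each of the six products has rank at most $1$ and norm at most $2\tau$, so
  its entries and its trace are $O(\tau)$. Hence $\partial W_{i,j}=O(\tau)$
  and $\partial g=O(\tau/n)$, and thus
  $\partial Z=-\sqrt n\,(1+2t^2g)\,\partial g=O(1)$. Finally, the $(i,j)$
  entry of the last line is
  $$
  \bR_{i,i}(\tau\bG_{j,j}-\bV_{i,j})
  -(\tau\bV_{i,j}-1+\bR_{i,i})\bV_{i,j}
  =\tau W_{i,j}+(1-2\bR_{i,i})\bV_{i,j}.\qedhere
  $$
\end{proof}

Lemma \ref{le:ibp} applied to $f=\bV_{i,j}$ would produce the weighted sum
$\sum_{i,j}\bM_{i,j}W_{i,j}$, which is not a function of $g$. We add a small
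term to $\bV_{i,j}$ in order to trade this sum for the unweighted one, whose
main part factorizes.

\begin{proof}[Proof of theorem \ref{th:quad}]
  Define
  \begin{equation}\label{eq:F}
    F_{i,j}=\bV_{i,j}+\frac{\tau}{n}W_{i,j}.
  \end{equation}
  Then $F_{i,j}=O(1)$. Since $\tau^2/n=t^2$, lemma \ref{le:der} gives
  $\partial_{i,j}F_{i,j}=\tau W_{i,j}+O(1)$, so that $W_{i,j}$ cancels in
  $$
  nF_{i,j}-\partial_{i,j}F_{i,j}=n\bV_{i,j}+O(1).
  $$
  As $\partial_{i,j}Z=O(1)$, the function $f=F_{i,j}Z^3$ satisfies
  $$
  nf-\partial_{i,j}f=n\bV_{i,j}Z^3+O(Z^2+|Z|^3).
  $$
  Apply lemma \ref{le:ibp} to this function and sum over $i,j$. Because the
  weights $\bM_{i,j}$ are non--negative with total sum $n$, we obtain
  \begin{equation}\label{eq:loop}
    \dE\Big[Z^3\sum_{i,j}(n\bM_{i,j}\bV_{i,j}-F_{i,j})\Big]
    =O(n)\,\dE\big[Z^2+|Z|^3\big].
  \end{equation}
  It remains to compute the inner sum. First,
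  $$
  \sum_{i,j}n\bM_{i,j}\bV_{i,j}
  =\frac n\tau\Tr(\bV\bA^\top)=\frac{n^2}{\tau}(1-g).
  $$
  Next, $|\sum_{i,j}\bV_{i,j}|\leq n$ and $\sum_{i,j}\bV_{i,j}^2\leq n$, since
  $\bV$ has norm at most $1$. Therefore
  $$
  \sum_{i,j}F_{i,j}=\frac\tau n\Tr\bR\,\Tr\bG+O(n)
  =\frac{n^2}{\tau}\,t^2g^2+O(n).
  $$
  The inner sum in \eqref{eq:loop} is thus $nZ/t+O(n)$. Dividing by $n/t$, we
  get
  $$
  \dE[Z^4]\leq C\,\dE\big[Z^2+|Z|^3\big]
  $$
  with $C$ depending only on $t$. For some $C'$ depending only on $C$, we have
  $C(z^2+|z|^3)\leq z^4/2+C'$ for all real $z$. Since $Z$ is bounded for each
  $n$, it follows that $\dE[Z^4]\leq2C'$, which is the claim.
\end{proof}

The last lemma is the standard continuity property of the Stieltjes transform,
restricted to the negative real axis. We include its proof for completeness.

\begin{lem}[Identification of the limit]\label{le:limit}
  Let $(\nu_n)$ be probability measures on $[0,\infty)$ and let
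  $g_n(t)=\int h_t\,d\nu_n$. If $1-g_n(t)-t^2g_n(t)^2\to0$ for every rational
  $t>0$, then $\nu_n$ converges weakly to $\cQ_1$.
\end{lem}

\begin{proof}
  With $b=\sqrt{1+4t^2}$, the substitution $x=2u/\sqrt{1+u^2}$ yields
  $$
  \gamma:=\int h_t\,d\cQ_1
  =\frac4\pi\int_0^\infty\frac{du}{(1+u^2)(1+b^2u^2)}=\frac{2}{1+b}.
  $$
  Hence $\gamma+t^2\gamma^2=1$, and for every $g\geq0$,
  $$
  |1-g-t^2g^2|=|\gamma-g|\,\big(1+t^2(\gamma+g)\big)\geq|\gamma-g|.
  $$
  Let $C_0$ be the space of continuous functions on $[0,\infty)$ vanishing at
  infinity, with the uniform norm. We have shown that
  $\int h\,d\nu_n\to\int h\,d\cQ_1$ for all $h$ in the closed linear span
  $\cA\subset C_0$ of the $h_t$ with $t>0$ rational. The map $t\mapsto h_t$ is
  continuous from $(0,\infty)$ to $C_0$, and
  $(t^2-u^2)h_th_u=t^2h_t-u^2h_u$. So $\cA$ contains every $h_t$ and every
  product $h_th_u$, the case $u=t$ following by continuity. It is thus a
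  closed algebra containing the positive injective function $h_1$, and
  $\cA=C_0$ by the Stone--Weierstrass theorem. As $\cQ_1$ is a probability
  measure, the convergence is weak.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:main}]
  We saw in section \ref{se:uniform} that $\bM\sim\cU(\cM_n)$. Let
  $\nu_n=\nu_{\sqrt n\,\bM}$. By theorem \ref{th:quad}, for each $t>0$,
  $$
  \dE\sum_{n\geq2}\big(1-g_n(t)-t^2g_n(t)^2\big)^4<\infty.
  $$
  Almost surely, the series converges for all rational $t>0$ at once. Its
  terms then tend to $0$, and lemma \ref{le:limit} gives $\nu_n\to\cQ_1$
  weakly. The statement on $n\bM\bM^\top$ follows by taking images under the
  homeomorphism $x\mapsto x^2$ of $[0,\infty)$.
\end{proof}

{\footnotesize
\begin{thebibliography}{HKR18}

\bibitem[Aub06]{aubrun}
G.~Aubrun, \emph{Random points in the unit ball of $\ell_p^n$}, Positivity
\textbf{10} (2006), 755--759.

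\bibitem[BCC12]{bcc}
C.~Bordenave, P.~Caputo, and D.~Chafa\"\i, \emph{Circular law theorem for
  random Markov matrices}, Probab. Theory Related Fields \textbf{152} (2012),
751--779; arXiv:0808.1502.

\bibitem[BZ08]{bai-zhou}
Z.~Bai and W.~Zhou, \emph{Large sample covariance matrices without
  independence structures in columns}, Statist. Sinica \textbf{18} (2008),
425--442.

\bibitem[Cha10]{chafai}
D.~Chafa\"\i, \emph{The Dirichlet Markov Ensemble}, J. Multivariate Anal.
\textbf{101} (2010), 555--567; arXiv:0709.4678.

\bibitem[D\"ob14]{dobler}
C.~D\"obler, \emph{Stein's method of exchangeable pairs for the Beta
  distribution and generalizations}, arXiv:1411.4477.

\bibitem[GR12]{goldstein-reinert}
L.~Goldstein and G.~Reinert, \emph{Stein's method for the Beta distribution
  and the P\'olya--Eggenberger urn}, arXiv:1207.1460.

\bibitem[GRR16]{grr}
H.~L. Gan, A.~R\"ollin, and N.~Ross, \emph{Dirichlet approximation of
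  equilibrium distributions in Cannings models with mutation},
arXiv:1602.07010.

\bibitem[HK17]{he-knowles}
Y.~He and A.~Knowles, \emph{Mesoscopic eigenvalue statistics of Wigner
  matrices}, Ann. Appl. Probab. \textbf{27} (2017), 1510--1550.

\bibitem[HKR16]{hkr}
Y.~He, A.~Knowles, and R.~Rosenthal, \emph{Isotropic self-consistent equations
  for mean-field random matrices}, arXiv:1611.05364.

\bibitem[KKP96]{kkp}
A.~M. Khorunzhy, B.~A. Khoruzhenko, and L.~A. Pastur, \emph{Asymptotic
  properties of large random matrices with independent entries}, J. Math.
Phys. \textbf{37} (1996), 5033--5060.

\bibitem[LS16]{lee-schnelli}
J.~O. Lee and K.~Schnelli, \emph{Local law and Tracy--Widom limit for sparse
  random matrices}, arXiv:1605.08767.

\bibitem[MP67]{mp}
V.~A. Marchenko and L.~A. Pastur, \emph{Distribution of eigenvalues for some
  sets of random matrices}, Math. USSR-Sb. \textbf{1} (1967), 457--483.

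\bibitem[Pas99]{pastur}
L.~Pastur, \emph{A simple approach to global regime of the random matrix
  theory}, arXiv:math/9904166.

\bibitem[PP09]{pajor-pastur}
A.~Pajor and L.~Pastur, \emph{On the limiting empirical measure of eigenvalues
  of the sum of rank one matrices with log-concave distribution}, Studia Math.
\textbf{195} (2009), 11--29.

\bibitem[Yas16]{yaskov}
P.~Yaskov, \emph{A short proof of the Marchenko--Pastur theorem}, C. R. Math.
Acad. Sci. Paris \textbf{354} (2016), 319--322; arXiv:1506.04922.

\end{thebibliography}
}

\end{document}
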